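# Lower Bounds on the Size of Monotone Integer Programming Formulations for Hop-Constrained Paths Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a formulation of the two $L$-hop-constrained paths problem must be if only the design variables are integer, while continuous variables may be added freely. A formulation is monotone if rounding up any solution of its linear relaxation gives a feasible network, as happens in cut and flow models. Its size is the number of inequalities times the bit length of the largest coefficient. We prove that, for some constant $c>0$ and all large $L$, every such monotone formulation on a complete graph with at least $2L$ nodes has size at least $2^{L^c}$, in both the node and edge versions. The bound is unconditional and holds however weak the relaxation is. For $k$ paths and fixed $L$, such formulations of size polynomial in $k$ and the number of nodes exist exactly when $L\le3$ in the edge version and $L\le4$ in the node version. The main tool is an explicit matrix of polynomial nonnegative rank whose nonnegative rank becomes exponential when even a doubly exponentially small constant is subtracted from its entries.

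**Keywords:** survivable network; hop constraint; disjoint paths; natural formulation; nonnegative rank; monotone linear program

## 1. INTRODUCTION

A communication network should survive a failure without sending traffic along very long routes. A common design rule therefore asks for several disjoint paths with few links between the endpoints of each demand. Models of this rule are of two kinds. Some describe the paths by additional integer variables. Others keep one integer variable per link, and express the rule by cutting planes or continuous flows. The second kind is attractive because the solver branches only on the network itself. In this article we show that it has an inherent limit.

Let $G=(N,E)$ be a graph with terminals $s$ and $t$. An *$L$-path* is a path from $s$ to $t$ with at most $L$ edges. In the edge (node) *$k$ Hop-constrained Paths Problem*, or $k$HPP, a set $F\subseteq E$ is *feasible* if it contains $k$ edge-disjoint (internally node-disjoint) $L$-paths, and a feasible set of minimum cost is sought. For $k=2$ we write THPP. We call a formulation *natural* if the design variables $x(e)$, $e\in E$, are its only integer variables.

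Huygens et al. [18] gave a natural formulation of the edge THPP for $L\le3$, and Bendali et al. [2] treated all $k$ in that range. Huygens and Mahjoub [17] formulated both versions of the THPP for $L=4$, using new two-layered inequalities in the edge case. They showed that their systems fail for $L=5$, and asked for a common framework that would handle every $L$. Botton et al. [5] showed that the inequalities used in the edge case for $L\le4$ all follow from one small system of continuous hop-indexed flows. With integer flow variables, hop-indexed models are valid for every $L$ [5, 13]. This leaves a basic question. Is there a small system with continuous auxiliary variables that supplies all the inequalities needed for every $L$?

We show that there is none among *monotone* systems, those in which rounding up a fractional design always gives a feasible one. A formulation is monotone whenever the design variables appear in it only as capacities or in covering inequalities, apart from their bounds. Size counts both the inequalities and the bits of the coefficients. Our results are the following, where $c>0$ is an absolute constant.

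* For all large $L$, every monotone natural formulation of the node or edge THPP on a complete graph with at least $2L$ nodes has size at least $2^{L^c}$. With $q$ additional binary variables, the bound is $2^{L^c-q}$.
* For $L\ge4$ in the edge case, $L\ge5$ in the node case, and all large $k$, the corresponding bound for the $k$HPP on a complete graph with at least $3kL$ nodes is $2^{k^c-q}$. These two thresholds on $L$ are exact.

Monotonicity cannot be dropped from these statements without proving $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (see Section 6).

The underlying feasibility problems are NP-hard [3, 19, 23], but this gives only conditional bounds. Unconditional bounds are known for other types of formulation. Kaibel and Weltge [21] treat integer programs with no auxiliary variables, and Atserias et al. [1] treat symmetric systems. Hildebrand et al. [15] bound the number of integer variables in small mixed-integer descriptions of the matching polytope. The theory of extended formulations [7, 9, 11, 22, 32] treats linear programs that describe or approximate the convex hull of the solutions.

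An integer programming formulation need not approximate that hull. It only has to miss the infeasible 0–1 points, and it may miss them by a margin $\varepsilon$ that is exponentially small in its own size. A lower bound that loses a power of $\varepsilon$ then says nothing. The same difficulty is known in circuit complexity. De Oliveira Oliveira and Pudlák [27] introduced monotone linear programs as a model of computation and asked for lower bounds for an explicit function. Hrubeš [16] studied the associated question about nonnegative rank as $\varepsilon$ tends to zero. Our bound loses only a factor $\log(2/\varepsilon)$. To our knowledge, it is the first superpolynomial lower bound on the bit size of monotone linear programs for an explicit function. It does not cover programs with few inequalities and arbitrary real coefficients.

Several ingredients of the proof are known. Parity equations on an expander, composed with a gadget, were used for nonnegative rank by Göös et al. [11], and our test function goes back to Grigoriev [14]. The decomposition into nearly uniform parts follows [7, 12, 22], and the removal of exceptional columns follows [10]. The dimension count comes from Razborov's rank method [29], as developed for span programs in [28, 30]. The new step is to use decomposition and rank together. We subtract the locally contradictory parts exactly, rescale what remains, and compare it with a space of small dimension through Bessel's inequality.

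All graphs are finite, undirected and simple, and $n=|N|$. The set of edges with exactly one end in $U$ is $\delta(U)$. We write $x^F$ for the incidence vector of $F$, $x(F)$ for $\sum_{e\in F}x(e)$, and $[m]$ for $\{1,\dots,m\}$. Logarithms are binary. The *nonnegative rank* $\operatorname{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$. The matrix $M-\varepsilon$ is obtained by subtracting $\varepsilon$ from every entry.

Section 2 relates formulations to nonnegative rank, and Section 3 proves the rank bound. Section 4 applies it to the THPP. Section 5 treats $k$ paths and gives upper bounds, and Section 6 contains concluding remarks.

## 2. MONOTONE FORMULATIONS AND NONNEGATIVE RANK

In this section, $E$ is any finite set with a family of feasible subsets that is closed under taking supersets. Consider a system

$$Ax+A'y+A''z\ge b,\qquad x\in\mathbb R^E,\quad y\text{ real},\quad z\in\{0,1\}^q, \tag{1}$$

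with integer data, whose inequalities include $0\le x\le1$. If it has $p$ inequalities and its largest entry in absolute value has $\ell$ bits, its *size* is $\sigma=p\ell$. A rational system can be put in this form with size polynomial in its encoding length.

Let $X$ be the set of vectors $x$ that extend to a solution of (1). The system is a *formulation* if the 0–1 points of $X$ are exactly the incidence vectors of the feasible sets. It is *natural* if $q=0$. It is *monotone* if the support of every $x\in X$ is feasible.

Suppose that, in a formulation, the coefficients of $x$ are nonnegative outside the bounds $x\le1$. Then $x\in X$ implies $\lceil x\rceil\in X$, so the formulation is monotone.

**Theorem 1.** *Let $(F_a)$ be a family of feasible sets, let $(F'_w)$ be a family of infeasible sets, and put $M(a,w)=|F_a\setminus F'_w|$. If there is a monotone formulation of size $\sigma$ with $q$ additional binary variables, then there is an $\varepsilon\in(0,1]$ such that*

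$$\operatorname{rk}_+(M-\varepsilon)\,\log(2/\varepsilon)\le 6\cdot2^q\sigma^3 .$$

**Proof.** We use the factorization argument of Yannakakis [32], keeping track of the margin. Put $\varepsilon=(p2^\ell)^{-p}$. Fix a vector $z$ for which the polyhedron $Q_z$ of solutions $(x,y)$ is nonempty, and fix $w$.

The function $x(E\setminus F'_w)$ is nonnegative on $Q_z$, so it attains its minimum there. If the minimum were zero, $F'_w$ would contain the support of a point of $X$ and would be feasible. Hence the minimum is positive. It is attained on a minimal face of $Q_z$. By Cramer's rule, that face contains a point whose coordinates have a common denominator of at most $p!\,2^{\ell p}\le1/\varepsilon$. Thus $x(E\setminus F'_w)\ge\varepsilon$ on $Q_z$.

By the affine form of Farkas' lemma [31], there are numbers $\lambda_i(w)\ge0$ such that

$$x(E\setminus F'_w)-\varepsilon=\lambda_0(w)+\sum_{i=1}^p\lambda_i(w)\,\mathrm{sl}_i(x,y)\qquad\text{on }Q_z,$$

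where $\mathrm{sl}_i$ is the slack of the $i$th inequality.

Now extend each $x^{F_a}$ to a solution of (1), and group the rows $a$ by the value of $z$ in that solution. The identity shows that each group of rows of $M-\varepsilon$ has nonnegative rank at most $p+1\le2\sigma$. There are at most $2^q$ groups. Finally, $\log(2/\varepsilon)=1+p\ell+p\log p\le3\sigma^2$. ■

## 3. A LOWER BOUND ON THE NONNEGATIVE RANK

Let $d$ be a sufficiently large integer, and put

$$h=400d,\qquad \nu=600d,\qquad m=\nu^8 .$$

By a theorem of Bollobás [4], there is a cubic graph $H$ with node set $[h]$ such that

$$|\delta(U)|\ge|U|/6\qquad\text{whenever }|U|\le h/2. \tag{2}$$

Let $J$ be its edge set, so that $|J|=\nu$. Fix signs $\tau_1,\dots,\tau_h$ with product $-1$. For $v\in[h]$ and $\zeta\in\{-1,1\}^J$, let

$$\theta_v(\zeta)=\tau_v\prod_{j\in\delta(v)}\zeta_j .$$

We say that $\zeta$ *violates* $v$ if $\theta_v(\zeta)=-1$. Each edge has two ends, so $\prod_v\theta_v=-1$. Hence every $\zeta$ violates some node.

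The rows of our matrix are the vectors $a\in[m]^J$. Its columns are the elements $w$ of $\Omega=\{-1,1\}^{J\times[m]}$. A row reads from a column the sign vector $w[a]=(w_{j,a_j})_{j\in J}$. Define

$$M_d(a,w)=\text{the number of nodes of }H\text{ violated by }w[a].$$

All entries lie between $1$ and $h$. Grouping by a node $v$ and the restriction of $a$ to $\delta(v)$ shows that $\operatorname{rk}_+(M_d)\le hm^3$, which is polynomial in $d$.

Expectations and densities refer to the uniform distribution. For a set $P$ of coordinates of a cube, $\chi_P$ is the product of those coordinates, and $\hat f(P)=\mathbb E[f\chi_P]$. The functions $\chi_P$ form an orthonormal basis for the inner product $\langle f,g\rangle=\mathbb E[fg]$. For $T\subseteq J$, we write $a(T)=\{(j,a_j):j\in T\}$. We will use the hypercontractive inequality [26, Chapter 9]: for every real function $f$ on a cube and every $0<\eta\le1$,

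$$\sum_P\eta^{|P|}\hat f(P)^2\le\big(\mathbb E|f|^{1+\eta}\big)^{2/(1+\eta)}. \tag{3}$$

**Theorem 2.** *For all sufficiently large $d$ and every $\varepsilon\in(0,1]$,*

$$\operatorname{rk}_+(M_d-\varepsilon)\,\log(2/\varepsilon)\ge m^{d/4}.$$

**Proof.** We first construct a test function. For $U\subseteq[h]$, let $\theta_U=\prod_{v\in U}\theta_v$, so that $\theta_U=\pm\chi_{\delta(U)}$. Define

$$D=\sum_{|U|<h/2}\theta_U .$$

Note that $|D|\le2^h$. For $I\subseteq J$, let $\mathcal U_I$ be the family of sets $U$ with $|U|<h/2$ and $\delta(U)\subseteq I$. A partial assignment $\rho\in\{-1,1\}^I$ is *consistent* if $\theta_U(\rho)=1$ for all $U\in\mathcal U_I$. The empty assignment is consistent by (2). Let $D_\rho$ be the function of the coordinates in $J\setminus I$ obtained by substituting $\rho$ in $D$.

**Claim 1.** *Let $|I|\le12d$, $\rho\in\{-1,1\}^I$ and $T\subseteq J\setminus I$.*

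*(i) If $\rho$ is consistent, then $\hat D_\rho(\emptyset)\ge1$ and $|\hat D_\rho(T)|\le\hat D_\rho(\emptyset)$.*

*(ii) If $\rho$ is inconsistent and $|I|+|T|\le12d$, then $\hat D_\rho(T)=0$.*

**Proof.** By (2), a set $U$ with $|U|\le h/2$ and $\delta(U)\subseteq I$ has at most $72d<h/4$ nodes. Therefore $\mathcal U_I$ is a group under symmetric difference, and $U\mapsto\theta_U(\rho)$ is a character of this group. It follows that

$$\hat D_\rho(\emptyset)=\sum_{U\in\mathcal U_I}\theta_U(\rho)$$

equals $|\mathcal U_I|$ if $\rho$ is consistent, and $0$ otherwise.

The coefficient $\hat D_\rho(T)$ is a sum of signs, one for each $U$ with $|U|<h/2$ and $\delta(U)\setminus I=T$. If such sets exist, fix one of them, $U_0$. For each such $U$ we have $\delta(U\triangle U_0)\subseteq I$, so $U\triangle U_0$ or its complement belongs to $\mathcal U_I$. Two different sets $U$ giving the same member of $\mathcal U_I$ would be complementary, which their sizes forbid. So there are at most $|\mathcal U_I|$ terms, and (i) follows.

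In (ii), every extension $\rho'$ of $\rho$ to $I\cup T$ is inconsistent, so $\hat D_{\rho'}(\emptyset)=0$. The coefficient $\hat D_\rho(T)$ is the average of $\chi_T(\rho')\hat D_{\rho'}(\emptyset)$ over these extensions, and hence is zero. □

Suppose now that the theorem fails. Then

$$M_d(a,w)=\varepsilon+\sum_{i=1}^r\alpha_i(a)\gamma_i(w),\qquad \alpha_i,\gamma_i\ge0,\qquad r\log(2/\varepsilon)<m^{d/4}.$$

Put $\beta=m^{-3d}$. Call a nonnegative function on $\Omega$ *flat* if its positive values are within a factor $2$ of each other.

**Claim 2.** *There are flat functions $g_0,\dots,g_R$, with $R+1\le m^{d/3}$ and $g_0\equiv1$, such that*

$$M_d(a,w)=\sum_{i=0}^R\lambda_i(a)g_i(w)+e(a,w), \tag{4}$$

*where $\lambda_i\ge0$, $\lambda_0\equiv\varepsilon$, and $0\le e(a,w)\le2^{-h-3}\beta\varepsilon$.*

**Proof.** Scale the factors so that $\max\gamma_i=1$. Then $\alpha_i\le h$. Let

$$B=\big\lceil\log\big(2^{h+3}hr/(\beta\varepsilon)\big)\big\rceil .$$

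Write each $\gamma_i$ as the sum of its restrictions to the sets $\{2^{-l}<\gamma_i\le2^{-l+1}\}$, $l\in[B]$, and a remainder of at most $2^{-B}$. The restrictions are flat, and the remainders contribute at most $rh2^{-B}\le2^{-h-3}\beta\varepsilon$ in total. Since $B\le\log(1/\varepsilon)+O(d\log d)$, we have $rB+1\le m^{d/4}\cdot O(d\log d)\le m^{d/3}$. □

We next discard a few columns. A *cylinder* is a subset of $\Omega$ obtained by fixing at most $d$ coordinates. There are at most $(2\nu m+1)^d\le m^{2d}$ cylinders.

Start with $\Omega'=\Omega$. As long as, for some $i$ and some cylinder $C$, the set $\Omega'\cap C\cap\{g_i>0\}$ is nonempty and has density less than $\beta$ in $\Omega$, remove that set from $\Omega'$. Each pair $(i,C)$ is used at most once. So the total density removed is at most $m^{7d/3}\beta<1$, and the final set $\Omega'$ is nonempty.

A *piece* is a nonzero function of the form $g_i\mathbf 1_{C\cap\Omega'}$, where $C$ is a cylinder. There are at most $m^{7d/3}$ pieces, and their definition involves no row. Every piece $f$ is flat and has support of density at least $\beta$. Hence

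$$\mathbb Ef\ge\frac\beta2\max f. \tag{5}$$

A nonempty set $P\subseteq J\times[m]$ is *heavy* for $f$ if $|\hat f(P)|>(4\nu)^{-|P|}\,\mathbb Ef$.

Fix a row $a$ and an index $i$. For $\rho\in\{-1,1\}^I$, let $f_{i,\rho}$ be the function $g_i\mathbf 1_{\Omega'}$ multiplied by the indicator that $w[a]$ agrees with $\rho$ on $I$. If $|I|\le d$, this function is zero or a piece. We decompose $g_i\mathbf 1_{\Omega'}$ by the following procedure, starting from $I=\emptyset$.

* If $f_{i,\rho}=0$, discard it.
* Otherwise, if no set $a(T)$ with $T\subseteq J\setminus I$ is heavy for $f_{i,\rho}$, declare $f_{i,\rho}$ a *leaf*.
* Otherwise, choose $T\subseteq J\setminus I$ with $a(T)$ heavy. If $|I|+|T|>d$, the procedure *fails*. If not, continue with all extensions of $\rho$ to $I\cup T$.

If the procedure does not fail, its leaves have disjoint supports and sum to $g_i\mathbf 1_{\Omega'}$. Call $a$ *good* if the procedure fails for no $i$ and if, for $i=0$, the initial function $\mathbf 1_{\Omega'}$ is a leaf.

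**Claim 3.** *At least half of the rows are good.*

**Proof.** Let $f$ be a piece, and let $\kappa=\log(2/\beta)=O(\nu\log\nu)$. By (5), the function $f/\mathbb Ef$ has mean $1$ and is at most $2^\kappa$. Applying (3) to it with $\eta=1/\kappa$ gives

$$\sum_P\kappa^{-|P|}\hat f(P)^2\le4(\mathbb Ef)^2 .$$

For $u\ge1$, the number of heavy sets of size $u$ is therefore at most

$$4(16\nu^2\kappa)^u\le(\sqrt m/4)^u,$$

where we used $256\kappa\le\nu^2$.

Fix $i$. A *record* is a sequence of disjoint nonempty sets $P_1,\dots,P_l\subseteq J\times[m]$, together with signs on $P_1\cup\dots\cup P_{l-1}$, that has two properties. First, $|P_1|+\dots+|P_{l-1}|\le d$. Second, for each $l'\le l$, restricting $g_i\mathbf 1_{\Omega'}$ to the cylinder given by the signs on $P_1\cup\dots\cup P_{l'-1}$ yields a piece for which $P_{l'}$ is heavy. The set of records does not depend on $a$.

Consider the records with $|P_1|+\dots+|P_l|=u$. There are at most $2^u$ choices for the sequence of sizes and at most $2^u$ choices for the signs. Choosing the heavy sets in order, we find at most $4^u(\sqrt m/4)^u=m^{u/2}$ such records. For a uniformly random row $a$, all the sets of a given record lie in $a(J)$ with probability at most $m^{-u}$.

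A failure produces a record inside $a(J)$ with $u>d$. So the probability of a failure for some $i$ is at most

$$m^{d/3}\sum_{u>d}m^{-u/2}\le m^{-d/6}.$$

Likewise, $a(J)$ contains a heavy set for $\mathbf 1_{\Omega'}$ with probability at most $\sum_{u\ge1}m^{-u/2}\le2/\sqrt m$. The sum of these two bounds is less than $1/2$. □

Let $a$ be good. Call a leaf $f=f_{i,\rho}$ consistent if $\rho$ is consistent, and give it the weight $\lambda_f=\lambda_i(a)$. By (4), the following two expressions define the same function on $\Omega$:

$$\varphi_a=M_d(a,\cdot)\mathbf 1_{\Omega'}-\sum_{f\text{ inconsistent}}\lambda_ff, \tag{6}$$

$$\varphi_a=e(a,\cdot)\mathbf 1_{\Omega'}+\sum_{f\text{ consistent}}\lambda_ff. \tag{7}$$

The sums run over the leaves for all $i$. We will use (6) for exact algebraic information and (7) for estimates. Put

$$\psi_a(w)=\varphi_a(w)\,D(w[a])\,\chi_{a(J)}(w).$$

Let $\mathcal V$ be the span of all functions $f\chi_{a'(S)}$, where $f$ is any piece, $a'$ is any row, and $S\subseteq J$ satisfies $|S|\le\nu-12d$. Then

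$$\dim\mathcal V\le m^{7d/3}\,2^\nu\,m^{\nu-12d}. \tag{8}$$

**Claim 4.** *If $a$ is good, then $\psi_a\in\mathcal V$.*

**Proof.** The function $M_d(a,\cdot)\mathbf 1_{\Omega'}$ is the sum of the functions $f_{0,\rho}$, taken over the nodes $v$ and the assignments $\rho$ on $\delta(v)$ that violate $v$. These assignments are inconsistent and fix $3\le d$ coordinates. By (6), $\varphi_a$ is thus a linear combination of pieces $f=f_{i,\rho}$ with $\rho\in\{-1,1\}^I$ inconsistent and $|I|\le d$. For such a piece,

$$f(w)D(w[a])\chi_{a(J)}(w)=\chi_I(\rho)\sum_{T\subseteq J\setminus I}\hat D_\rho(T)\,f(w)\,\chi_{a(J\setminus(I\cup T))}(w).$$

By Claim 1(ii), only terms with $|I\cup T|>12d$ are nonzero. Each of them lies in $\mathcal V$. □

**Claim 5.** *If $a$ is good, the orthogonal projection of $\chi_{a(J)}$ on $\mathcal V$ has norm at least $2^{-h-4}m^{-10d/3}$.*

**Proof.** Let $f=f_{i,\rho}$ be a consistent leaf, with $\rho\in\{-1,1\}^I$. By Claim 1(i) and the definition of a leaf,

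$$\begin{aligned}
\mathbb E\big[f(w)D(w[a])\big]&=\sum_{T\subseteq J\setminus I}\hat D_\rho(T)\hat f(a(T))\\
&\ge\hat D_\rho(\emptyset)\Big(1-\sum_{T\ne\emptyset}(4\nu)^{-|T|}\Big)\mathbb Ef\\
&\ge(2-e^{1/4})\,\mathbb Ef\;\ge\;\tfrac12\,\mathbb Ef .
\end{aligned}$$

Let $\mu$ be the largest value of $\lambda_f\max f$ over the consistent leaves. Since $a$ is good, $\mathbf 1_{\Omega'}$ is a consistent leaf of weight $\varepsilon$. Hence $\mu\ge\varepsilon>0$.

We now use (7). Every consistent leaf contributes a nonnegative amount to $\mathbb E[\varphi_a(w)D(w[a])]$. By (5), a leaf attaining $\mu$ contributes at least $\beta\mu/4$. Therefore

$$\langle\psi_a,\chi_{a(J)}\rangle=\mathbb E\big[\varphi_a(w)D(w[a])\big]\ge\frac{\beta\mu}4-2^h\cdot2^{-h-3}\beta\varepsilon\ge\frac{\beta\mu}8 .$$

For each $i$, the leaves have disjoint supports. So (7) also gives $0\le\varphi_a\le(R+1)\mu+\varepsilon\le2m^{d/3}\mu$, and hence $\|\psi_a\|\le2^{h+1}m^{d/3}\mu$.

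By Claim 4, the projection has norm at least $\langle\psi_a,\chi_{a(J)}\rangle/\|\psi_a\|$. The factor $\mu$ cancels, and the stated bound follows. □

The $m^\nu$ functions $\chi_{a(J)}$ are orthonormal. Applying Bessel's inequality to each vector of an orthonormal basis of $\mathcal V$, we see that the squared norms of their projections on $\mathcal V$ sum to at most $\dim\mathcal V$. Claims 3 and 5, together with (8), give

$$\tfrac12m^\nu\cdot2^{-2h-8}m^{-20d/3}\le2^\nu m^{\nu-12d+7d/3}.$$

This simplifies to $m^{3d}\le2^{1400d+9}$. As $m=(600d)^8$, it is false for large $d$. ■

## 4. LOWER BOUND FOR THE NODE AND EDGE THPP

We now realize $M_d$ by networks. An *option* at a node $v$ of $H$ is a pair $(v,\alpha)$ with $\alpha\in[m]^{\delta(v)}$. Two options at adjacent nodes are in *conflict* if they give different values to the edge joining those nodes. There are $hm^3$ options. Let $K\le\nu m^6$ be the number of conflicting pairs.

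A set $Z$ of options is *complete* if one can choose from it an option at every node, with no two in conflict. Equivalently, $Z$ contains the set

$$Z_a=\{(v,a|_{\delta(v)}):v\in[h]\}$$

for some row $a$.

An instance of the $k$HPP is a *$d$-selector* if it has distinct edges $e_o$, one for each option $o$, with the following property. For every set $Z$ of options, deleting the edges $e_o$ with $o\notin Z$ leaves a feasible edge set if and only if $Z$ is complete.

**Theorem 3.** *Let $d$ be sufficiently large, and suppose that $G$ contains a $d$-selector as a subgraph, with the same $s$, $t$, $k$ and $L$. Then every monotone formulation for $G$ with $q$ additional binary variables has size at least $2^{d-q}$.*

**Proof.** Let $F(Z)$ be the edge set of the selector without the edges $e_o$, $o\notin Z$. Each set $F(Z_a)$ is feasible.

For a column $w$, let $Z^w$ consist of the options $(v,\alpha)$ with $\tau_v\prod_{j\in\delta(v)}w_{j,\alpha_j}=1$. Then $|Z_a\setminus Z^w|=M_d(a,w)\ge1$ for all $a$. Hence $Z^w$ is not complete, and $F(Z^w)$ is infeasible. Moreover, $|F(Z_a)\setminus F(Z^w)|=M_d(a,w)$.

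Theorems 1 and 2 now give $6\cdot2^q\sigma^3\ge m^{d/4}$. For large $d$, this implies $2^q\sigma\ge2^d$. ■

It remains to build a selector. We use gadgets of the kind found in NP-hardness proofs for disjoint paths [8, 19, 23]. From now on we take $c=1/100$, with no attempt to optimize this value.

**Theorem 4.** *Let $L$ be sufficiently large and let $n\ge2L$. Every monotone formulation of the node THPP or the edge THPP on the complete graph $K_n$, with $q$ additional binary variables, has size at least $2^{L^c-q}$. In particular, every monotone natural formulation has size at least $2^{L^c}$.*

**Proof.** Let $d=\lceil L^c\rceil$. We construct one graph that is a $d$-selector for both versions.

Number the conflicts $1,\dots,K$. For conflict $i$, take two nodes $u_i$ and $u'_i$ and join them by two internally disjoint paths of length three, called *branches*. The middle edges of the branches are called *contacts*. Assign one of these two contacts to each option of the conflict. Add the edges $u'_iu_{i+1}$ for $i<K$. We call the resulting graph the *chain*. Every path from $u_1$ to $u'_K$ in the chain has length $4K-1$ and uses one branch of each conflict.

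Next take new nodes $r_0,\dots,r_h$. For each option $o$ at $v$, build a *route* from $r_{v-1}$ to $r_v$ that traverses all the contacts of $o$, in any order. To do this, join $r_{v-1}$ to the first contact, each contact to the next, and the last contact to $r_v$ by new paths of length $4K$, called *links*. Each end of a contact meets exactly one link. Let $e_o$ be the first edge of the route.

Let $n_0$ be the number of nodes so far. We have $6K\le n_0=O(K(K+hm^3))=O(d^{98})$. So $2n_0\le L$ when $L$ is large.

Finally, add the terminals $s$ and $t$ and the edges $su_1$ and $r_ht$. Add also a new path $P_s$ of length $L-n_0$ from $s$ to $r_0$, and a new path $P_t$ of length $L-4K$ from $u'_K$ to $t$. The graph has $2L-4K$ nodes, so it is a subgraph of $K_n$. The terminals have degree two, and all nodes of the chain have degree three.

Let $Z$ be a set of options, and delete the edges $e_o$ with $o\notin Z$.

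**Claim 1.** *If $Z$ is complete, there are two node-disjoint $L$-paths.*

**Proof.** Choose nonconflicting options from $Z$, one at each node of $H$. The first path consists of $P_s$, the routes of these options, and $r_ht$. Its length is at most $(L-n_0)+(n_0-1)+1=L$.

In each conflict, this path avoids at least one branch. The second path consists of $su_1$, a path through the chain along such branches, and $P_t$. Its length is $1+(4K-1)+(L-4K)=L$. The two paths share only their ends. □

**Claim 2.** *If there are two edge-disjoint $L$-paths, then $Z$ is complete.*

**Proof.** The two paths use both edges at $s$ and both edges at $t$. No $L$-path contains both $P_s$ and $P_t$, since $2L-n_0-4K>L$. Hence one path, $P$, starts with $su_1$ and ends with $P_t$. The other, $P'$, starts with $P_s$ and ends with $r_ht$.

The part of $P$ from $u_1$ to $u'_K$ has at most $4K-1$ edges. It therefore uses no link and stays in the chain. So it contains every $u_i$ and $u'_i$, and one contact of each conflict.

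The nodes $u_i$ and $u'_i$ have degree three, so $P'$ avoids them. Without these nodes, the graph between $r_0$ and $r_h$ consists of the routes, which are internally disjoint. Thus $P'$ contains a whole route from $r_{v-1}$ to $r_v$ for every $v$. The corresponding options belong to $Z$. No two of them are in conflict, because $P$ uses one contact of each conflict. □

Node-disjoint paths are edge-disjoint, so the two claims show that the graph is a $d$-selector for both versions. Theorem 3 completes the proof. ■

Theorem 4 also restricts formulations made of exponentially many inequalities in the design variables, such as those of [17].

**Corollary 1.** *Let $L$ and $n$ be as in Theorem 4. Let $\mathcal I$ be any family of inequalities $\alpha x\ge\alpha_0$, with $\alpha\ge0$, whose 0–1 solutions are the incidence vectors of the feasible sets of the node (edge) THPP on $K_n$. Consider a system (1) with $q=0$ whose projection $X$ contains these incidence vectors and satisfies $\mathcal I$. Then its size is at least $2^{L^c}$.*

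**Proof.** If $x\in X$, then $\lceil x\rceil$ satisfies $\mathcal I$, so the support of $x$ is feasible. The system is therefore a monotone natural formulation. ■

Thus, however the covering inequalities of [17] are completed to a formulation for all $L$, no valid linear system of polynomial size can imply them all.

## 5. EXTENSIONS

We now keep $L$ fixed and let the number of paths grow. In the edge case the obstruction already appears at $L=4$. The thresholds below are those at which the feasibility problem becomes NP-hard [3, 19].

**Theorem 5.** *Let $L\ge4$ in the edge case and $L\ge5$ in the node case. Let $k$ be sufficiently large and let $n\ge3kL$. Every monotone formulation of the $k$HPP on $K_n$, with $q$ additional binary variables, has size at least $2^{k^c-q}$.*

**Proof.** Let $d=\lceil k^c\rceil$. We first build a bipartite graph $\Gamma$, with a left and a right side. Each of its nodes will be red, blue, or both.

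For each $v\in[h]$, take a left node $r_v$ and a right node $r'_v$. For an option $o$ at $v$ that lies in $n_o$ conflicts, add a new path of length $4n_o+1$ from $r_v$ to $r'_v$, called its route. Let $e_o$ be its first edge. Its edges in positions $3,7,\dots,4n_o-1$ are its contacts, one for each conflict of $o$. The nodes of the routes are the blue nodes.

For each conflict, consider its two contacts. Add a new left node adjacent to their right ends, and a new right node adjacent to their left ends. This creates a hexagon in which the two contacts are opposite edges. The nodes of these hexagons are the red nodes. Each color has equally many nodes on the two sides.

A *red (blue) matching* is a perfect matching of the subgraph induced by the red (blue) nodes.

**Claim.** *After the edges $e_o$, $o\notin Z$, are deleted, $\Gamma$ has a red matching and a blue matching with no common edge if and only if $Z$ is complete.*

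**Proof.** The red nodes induce disjoint hexagons. Each hexagon has two perfect matchings, and each of these contains exactly one of the two contacts.

For each $v$, a blue matching uses the edges in odd positions on one route at $v$, and the edges in even positions on all the other routes at $v$. It therefore amounts to a choice of one option of $Z$ at each node. It contains exactly the contacts of the chosen options. A red matching can avoid it if and only if no two chosen options are in conflict. □

CASE 1. *The edge version.* Join $s$ to each red left node by a new path of length $L-3$, and to each blue left node by a new path of length $L-2$. Join each red right node to $t$ by a new path of length $2$, and each blue right node to $t$ by an edge. Call these paths red and blue *legs*. A node with both colors receives both legs.

The two terminals have the same degree $k_0=O(K+hm^3)=O(d^{49})$, and $k_0\le k$ for large $k$. Add $k-k_0$ new paths of length two between $s$ and $t$.

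A family of $k$ edge-disjoint $L$-paths uses all the added paths and all the legs. Each path of the family that meets $\Gamma$ consists of a leg, a path of odd length in $\Gamma$, and another leg. The middle part is a single edge, since otherwise the length would be at least $(L-3)+3+1$.

A path that starts with a blue leg cannot end with a red one, since its length would be $L+1$. Hence the blue legs at $s$ are paired with all the blue legs at $t$, and the red legs are paired with each other. The middle edges form a blue and a red matching with no common edge. Conversely, two such matchings give $k$ edge-disjoint $L$-paths. By the claim, the graph is a $d$-selector.

CASE 2. *The node version.* Replace each node of $\Gamma$ by one copy for each of its colors. Replace each edge of $\Gamma$ by a new node adjacent to all copies of its two ends. Attach legs to the copies and add paths as in Case 1, except that the legs at $s$ now have length $L-4$ (red) and $L-3$ (blue).

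The middle part of a path now has even length. That length must be two, since $(L-4)+4+1>L$. A blue leg at $s$ again cannot be paired with a red leg at $t$. So families of $k$ node-disjoint $L$-paths correspond to pairs of matchings as before. The node replacing $e_o$ has degree two, and we take either of its edges as the edge of option $o$. This gives a $d$-selector.

The graph $\Gamma$ has at most $2k_0$ nodes and at most $6k_0$ edges. In both cases the selector therefore has at most $(L+6)k\le3kL$ nodes, and Theorem 3 applies. ■

For comparison, we give the upper bounds that follow from known methods. Part (i) below rests on known min–max theorems (see also [5]). Part (ii) combines random separation [6] with a disjunction over colorings, as in [20].

**Theorem 6.** *Let $G$ have $n$ nodes, and let $L\le n$.*

*(i) If $L\le3$ in the edge case, or $L\le4$ in the node case, the $k$HPP has a monotone natural formulation of size polynomial in $n$ and $k$.*

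*(ii) Both versions of the THPP have a monotone natural formulation of size $4^Ln^{O(1)}$.*

**Proof.** Form the digraph with nodes $(v,l)$, where $v\in N$ and $0\le l\le L$. It has an arc from $(u,l-1)$ to $(v,l)$ whenever $uv\in E$, $u\ne t$ and $v\ne s$. A *hop-indexed flow* is a flow in this digraph from $(s,0)$ to the copies of $t$. It decomposes into walks of $G$ with at most $L$ edges.

(i) Require a hop-indexed flow of value $k$ whose total on the copies of each edge $e$ is at most $x(e)$. In the node case, also require a total of at most one through the copies of each nonterminal node. Every feasible design satisfies this system.

For the converse we use two theorems. For $L\le3$, the maximum number of edge-disjoint $L$-paths equals the minimum number of edges meeting all $L$-paths [2, 25]. For $L\le4$ and nonadjacent terminals, the maximum number of node-disjoint $L$-paths equals the minimum number of nonterminal nodes meeting all $L$-paths [24].

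In the support of a solution $x$, the flow forces the relevant minimum to be at least $k$. So the support is feasible. In the node case, if the support contains the edge $st$, we first remove that edge and apply the argument with $k-1$.

(ii) The *resources* are the edges in the edge case. In the node case they are the nonterminal nodes and the edge $st$, if it exists. An $L$-path uses at most $L$ resources.

Color the resources $1$ or $2$ at random. For a given ordered pair of disjoint $L$-paths, the probability that the first uses only color $1$ and the second only color $2$ is at least $4^{-L}$. There are at most $n^{2L}$ pairs. So some family $\mathcal C$ of $O(4^LL\log n)$ colorings contains such a coloring for every pair.

Take variables $y_\gamma\ge0$, $\gamma\in\mathcal C$, with sum one. For each $\gamma$ and each color, require a hop-indexed flow of value $y_\gamma$ that uses only resources of that color. Bound the total of all these flows on each edge $e$ by $x(e)$. Every feasible design satisfies this system. Conversely, in any solution some $y_\gamma$ is positive, and its two flows give disjoint $L$-paths in the support of $x$. ■

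Theorems 5 and 6(i) together give the following classification.

**Corollary 2.** *Fix $L\ge2$. The edge (node) $k$HPP on $K_n$ has monotone natural formulations of size polynomial in $n$ and $k$ if and only if $L\le3$ ($L\le4$).*

## 6. CONCLUDING REMARKS

We have shown that neither version of the THPP has monotone natural formulations of polynomial size when $L$ is unrestricted. Such formulations exist for $L=O(\log n)$. On complete graphs they do not exist when $(\log n)^{2/c}\le L\le n/2$. Moreover, a monotone formulation of polynomial size on $K_{2L}$ needs at least $L^c-O(\log L)$ additional binary variables. So the integer flow variables of the hop-indexed models cannot all be replaced by continuous ones, whatever valid constraints of polynomial size are added in monotone form.

The restriction to monotone formulations has a simple reason. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, feasibility for the THPP is decided by Boolean circuits of polynomial size. Writing the usual linear inequalities for each gate, with a continuous variable for its value, would then give natural formulations of polynomial size (see [32]). A superpolynomial bound for all natural formulations would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

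The method also applies to a problem that is solvable in polynomial time. Let $E$ be the set of all parity equations on three of $\nu m=(600d)^9$ variables, and call a set of equations feasible if it has no solution. This property can be tested by Gaussian elimination. A row $a$ gives a feasible set, namely the equations of $H$ on the variables $a(J)$. A column $w$ gives an infeasible set, namely all the equations that $w$ satisfies. The resulting matrix is $M_d$. By Theorems 1 and 2, every monotone natural formulation of this property has size at least $2^d$ for large $d$.

Three questions remain open. The first is to close the gap between $2^{L^c}$ and $4^L$. The second is whether the factor $\log(2/\varepsilon)$ can be removed from Theorem 2. This would bound the number of inequalities for arbitrary real coefficients; the factor enters our proof only through Claim 2. The third is whether similar bounds hold when semidefinite constraints are allowed.
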